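# Maximum Likelihood Phylogenetic Inference Can Be Positively Misleading on Estimated Multiple Sequence Alignments

Claude

*Autonomous unpublished manuscript*

*Abstract.*—We prove that aligning sequences by standard criteria and then computing a maximum likelihood (ML) tree is statistically inconsistent, even when the substitution model is correct. Sequences evolve under the TKF91 model with Jukes–Cantor substitutions and arbitrary positive indel rates, and gaps are treated as missing data. We first consider optimal sum-of-pairs and progressive alignment, with any affine costs under which a mismatch is cheaper than two gaps. We give trees with two edges of small length, of order $t$, on which ML eventually rejects the true topology whenever the other edges are shorter than a constant times $t^2/\log(1/t)$. Six taxa suffice for progressive alignment, even with the true topology as guide tree. We then show that every aligner that treats near-identical sequences alike and meets a local optimality condition misleads ML on every sufficiently large binary topology, for suitable edge lengths. This includes the most probable evolutionary history computed from the true tree and rates. The results answer a question of Truszkowski and Goldman (2016). [Alignment error, long-branch attraction, maximum likelihood, multiple sequence alignment, statistical consistency.]

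Most molecular phylogenies are estimated in two steps. The sequences are aligned, and a tree is then fitted to the alignment, usually by maximum likelihood (ML) with gaps treated as missing data. A standard justification of the second step is statistical consistency. Warnow (2012) observed that consistency fails when sequences undergo insertions and deletions (indels) but no substitutions. Truszkowski and Goldman (2016) showed that, under mild conditions on the indel process, it holds when every edge has a positive substitution rate. Their theorem concerns the correct alignment, which is not observed. They closed by asking whether estimated alignments introduce a systematic bias that survives as the sequences grow.

There is empirical evidence that they do. The order in which sequences are aligned can influence the inferred tree (Lake 1991), and aligners make characteristic errors, such as cancelling an insertion against a nearby deletion (Lunter et al. 2008). Alignment error biases likelihood-based tests of topologies (Levy Karin et al. 2014). Closest to our work, Hossain et al. (2015) reported simulation evidence of inconsistency. Mrzik et al. (2026) give a recent review.

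The mathematical results that we know of address other questions. Inconsistency has been proved for distance methods when indels depend on substitution rates (McTavish et al. 2015), for ancestral ML (Mossel et al. 2009), and for concatenation under the coalescent (Roch and Steel 2015). All of these take the alignment as given. Trees can be recovered from unaligned sequences by specially designed methods, under conditions on the rates (Daskalakis and Roch 2013). To our knowledge, no proof has decided whether the usual two-step procedure is consistent.

Here we prove that it is not, under the TKF91 indel model with Jukes–Cantor substitutions and any positive indel rates. Theorem 1 gives an explicit zone of inconsistency for sum-of-pairs and progressive alignment, provided that a mismatch costs less than two gaps. The short edges in this zone can be as long, up to a logarithmic factor, as in the zone where parsimony fails (Felsenstein 1978). Theorem 2 shows that, on large trees, inconsistency follows from two general properties of an aligner. These properties hold even for the most probable history under the true model. Theorem 3 gives a version with simpler assumptions for loci that are aligned separately and then concatenated. All three theorems remain true if columns containing gaps are discarded.

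## Preliminaries

### Trees, Sequences, and Likelihood

Sequences evolve on a binary tree $T^*$ with $n$ leaves and positive edge lengths, rooted at an internal vertex. The root sequence has $N$ independent uniform letters from $\{A,C,G,T\}$. We call its positions *sites*. We use the TKF91 model (Thorne et al. 1991) with Jukes–Cantor substitutions. Each letter changes to a uniformly chosen different letter at rate 1, is deleted at rate $\mu>0$, and inserts a uniform letter on its right at rate $\lambda>0$. An immortal link at the left end also inserts at rate $\lambda$. The rates are fixed throughout.

Different sites and their descendants evolve independently. We regard the $N$ sites as part of one doubly infinite sequence. *Bounds on counts of sites or columns are asserted with probability 1 for all sufficiently large $N$.*

An alignment has one row per leaf, and a *symbol* is a letter or a gap. Let $Q(\chi)$ be the number of columns with pattern $\chi$, divided by $N$. All-gap columns are ignored. The normalized log-likelihood of a tree $T$ is
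$$\mathcal L(T)=\sum_\chi Q(\chi)\log P_T(\chi),$$
where $P_T$ is the Jukes–Cantor probability with gaps treated as missing. We describe each edge of $T$ by the probability $p\in[0,3/4]$ that the letters at its ends differ. Zero and infinite lengths are thus allowed.

An alignment *rejects* $T^*$ if no tree with the topology of $T^*$ maximizes $\mathcal L$. Every ML tree then has an edge of positive length that conflicts with $T^*$. ML is *positively misleading* if, with probability 1, $T^*$ is rejected for all large $N$.

Our model trees have $k$ *long* edges, none below another, with lengths $t_1,\dots,t_k\in[t,2t]$. All other edges are *short*, with lengths in $(0,\delta]$. The leaves below the $i$th long edge form the *group* $X_i$, and the remaining leaves form the group $Z$.

A column is *clean* if each group carries a single symbol in it, and *constant* if all rows carry the same letter. It is *shared* if $Z$ carries one letter and $X_1,\dots,X_k$ all carry the same different letter. The *mass* of a set of columns is its size divided by $N$. We write

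- $m$ for the mass of all columns;
- $q$ for the mass of constant columns;
- $h$ for the mass of shared columns;
- $u_i$ for the mass of clean columns in which $X_i$ has a letter different from the symbol of $Z$, and some other group also has a letter.

Our likelihood arguments use only lower bounds on $q$ and $h$, and upper bounds on $m$, the $u_i$ and the mass of unclean columns. Deleting any columns that contain gaps preserves these bounds, and hence all our theorems.

### Alignment Methods

For rows $a,b$ and a run $I$ of consecutive columns, let $d_I(a,b)$ be the number of columns of $I$ in which the two symbols differ. Let $e_I(a,b)$ be the edit distance between the strings that the rows spell in $I$. We omit $I$ when it is the whole alignment.

The *cost* $\gamma(a,b)$ is computed after removing columns in which both rows have gaps. A match is free, a mismatch costs $s(x,y)=s(y,x)>0$, and a maximal run of $j$ gaps in one row costs $o+jg$, where $o\ge0$ and $g>0$. Put $G=o+g$, and let $s_0$ and $s_1$ be the smallest and largest mismatch costs. We always assume that a mismatch is cheaper than two gaps:
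$$s_1<2G.$$
Put $c_0=\min(s_0,g)$ and $c_1=\max(s_1,G)+o$. Changing one symbol of one row changes $\gamma$ by at most $c_1$, and $c_0d\le\gamma\le c_1d$.

A *sum-of-pairs (SP) optimal* alignment minimizes $\sum_{a<b}\gamma(a,b)$. A *progressive* alignment follows a rooted binary guide tree. At each vertex it merges the two alignments below by inserting all-gap columns, so as to minimize the total cost between their rows. Ties may be broken arbitrarily.

Costs add across a constant column. Hence the part of an SP-optimal or progressive alignment between two constant columns is an alignment of the same kind of the strings it contains.

**Lemma 1.** *(a) If the SP cost cannot be lowered by realigning a single row, then $d(a,b)\le n(c_1/c_0)\,e(a,b)$ for all rows $a,b$.*

*(b) In a progressive alignment, two rows in a clade of the guide tree differ in at most $C_ne^*$ columns. Here $e^*$ is the largest edit distance within the clade, and $C_n$ depends only on $n$ and the costs.*

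*Proof.* (a) Row $b$ can be realigned, using new columns if necessary, so that it differs from row $a$ in $e(a,b)$ columns. This does not lower the cost, so
$$\gamma(a,b)+\sum_{f\ne a,b}\gamma(b,f)\le\sum_{f\ne a,b}\gamma(a,f)+nc_1e(a,b).$$
Adding the same inequality with $a$ and $b$ exchanged proves the claim.

(b) Use induction along the guide tree. One possible merge follows an optimal edit alignment of one row from each side. By the triangle inequality for $d$, it costs $O(e^*)$, and the optimal merge costs no more. ∎

### Anchors

We need to know that an estimated alignment usually agrees with the true one on both sides of a given place.

For every site and long edge, sample in advance the evolution of the root letter along that edge. Use this sample whenever the site reaches the top of the edge without an event. A site is *disturbed* if it or a descendant undergoes an event on a short edge.

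Fix a set $S$ of $\nu\ge2$ leaves. A site $j$ is *quiet* if it is undisturbed and has no event on the long edges leading to $S$. Its *weight* $\omega_j$ is zero if it is quiet. Otherwise, $\omega_j$ is one plus the number of letters that the site leaves in the sequences of $S$.

Let $\omega_j^\circ$ be the weight that site $j$ would have if nothing happened on short edges. The $\omega_j^\circ$ are independent, identically distributed, and independent of the root letters. For $t\le1$ their mean is $O(t)$, with a constant depending only on $\nu$ and the rates. The disturbed sites have total weight $O(\delta N)$, with a constant that may also depend on $n$. Both bounds follow because family sizes in a linear birth–death process have bounded moments over bounded times.

An *anchor* is a quiet site whose $\nu$ letters lie in one column. We add a dummy constant column at each end of the alignment and treat both as anchors. An *excursion* $J$ is the interval of sites strictly between consecutive anchors. Let $\omega(J)$ be its total weight. The $O(1)$ letters descended from the immortal link are added to the weight of the first excursion and counted with the disturbed weight. Let $v(J)$ be the number of columns between the two anchors in which the rows of $S$ are not all equal.

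Fix $\eta\in(0,1/2)$ with binary entropy at most $1/(4\nu)$. An interval of $\ell$ sites is *repetitive* if it has an order-preserving partial matching to itself such that:

- matched sites have equal root letters;
- there are at least $(1-\eta)\ell$ pairs;
- at least $\ell/(2\nu)$ pairs join two different sites.

A *window* consists of a *core* of $2L$ consecutive sites and a *flank* of $M$ sites on each side. Given $K\ge1$, put $\epsilon_0=\eta/(4K+4)$. The window is *regular* if:

- (R1) no interval containing a flank is repetitive;
- (R2) $\omega^\circ$ vanishes on both flanks and sums to at most $\epsilon_0M$ on the core;
- (R3) for every $\ell\ge1$, $\omega^\circ$ sums to at most $\epsilon_0\ell$ on the $\ell$ sites immediately to the left of the window, and likewise on the right.

**Lemma 2.** *(a) Given any root letters in the core, (R1) fails with probability at most $2^{8L+1}\sum_{\ell\ge M}\ell\,2^{-\ell/(2\nu)}$. Condition (R3) fails with probability at most $2\,\mathbb E[\omega_j^\circ]/\epsilon_0$.*

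*(b) Suppose that $v(J)\le K\omega(J)+w(J)$ for every excursion, where $w(J)\ge0$. Then all but $O(\delta N+\sum_Jw(J))$ regular windows have an anchor in each flank.*

We postpone the proof until after the main theorems. By the ergodic theorem, the frequency of regular windows with a prescribed core converges to the corresponding probability.

## Inconsistency for Sum-of-Pairs and Progressive Alignments

Suppose that $z$ changes to $x$ in a lineage $X$, while an unrelated lineage $Y$ inserts an $x$ beside that $z$. The correct alignment is shown on the left, but an aligner may prefer the one on the right:
$$
\begin{array}{ccc}X&x&-\\ Y&z&x\\ Z&z&-\end{array}
\qquad\qquad
\begin{array}{ccc}X&-&x\\ Y&z&x\\ Z&-&z\end{array}
$$
The error requires two events, and so does a parallel substitution in $X$ and $Y$. It therefore inflates the number of apparent parallel substitutions by a factor that does not tend to 1 as the edges shrink. ML explains the excess by joining $X$ and $Y$.

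In this section $T^*$ consists of a clade $X$ of $r\ge3$ leaves and three leaves $Y,Z_1,Z_2$. They are arranged as $XZ_1|YZ_2$, with the root at an end of the central edge. The long edges are the stem of $X$ and the pendant edge of $Y$, so $X_1=X$, $X_2=\{Y\}$ and $Z=\{Z_1,Z_2\}$.

**Theorem 1.** *Let the alignment be either*

*(a) SP-optimal, where $r(2G-s_0)>s_0$; or*

*(b) progressive, along any guide tree in which $X$ is a clade and $Y$ is joined last.*

*There are $c,t_0>0$, depending only on $r$, the rates and the costs, such that ML is positively misleading whenever*
$$t\le t_0\qquad\text{and}\qquad\delta\le\frac{c\,t^2}{\log(1/t)}.$$

Six taxa always suffice in (b), and they suffice in (a) when $s_0<3G/2$. One guide tree allowed in (b) is the true topology rooted on the edge of $Y$.

We first count columns.

**Lemma 3.** *In the setting of Theorem 1, fix $\epsilon>0$. If $t$ is small enough and $\delta\le t^2/\log(1/t)$, then the unclean columns have mass $O(\delta)$, and*
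$$m\le1+O(t),\qquad q\ge1-O(t),\qquad u_i\le(1+\epsilon)t_i,\qquad h\ge(1-\epsilon)\Big(\frac13+\frac{\lambda}{12}\Big)t_1t_2.$$

*Proof.* **Rows within a group.** Let $e^*$ be the largest edit distance between two strings of the same group. We claim that two rows of the same group differ in $O(e^*)$ columns.

Lemma 1 covers every case except a guide tree that joins $X$ to one member of $Z$, say $Z_1$, before the other. In that case fix $a\in X$. The first of these merges makes $\gamma(a,Z_1)$ optimal for that pair up to $O(e^*)$, so $\gamma(a,Z_1)\le\gamma(a,Z_2)+O(e^*)$. In the second merge, $Z_2$ could have followed the row of $Z_1$, so
$$r\gamma(a,Z_2)+\gamma(Z_1,Z_2)\le r\gamma(a,Z_1)+O(e^*).$$
Hence $\gamma(Z_1,Z_2)=O(e^*)$, which proves the claim. For the whole alignment $e^*=O(\delta N)$, which bounds the unclean mass.

**Excursions.** Take $S$ to be the set of all leaves. The strings in an excursion $J$ have pairwise edit distances at most $\omega(J)$. Lemma 1 gives $v(J)\le K\omega(J)$ for a constant $K$, so Lemma 2(b) applies with $w=0$. It also follows that the nonconstant columns have mass $O(t)$. Since row $Z_1$ has $(1+O(\delta))N$ letters, the bounds on $m$ and $q$ follow.

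**Local alignments.** Consider two anchors with no disturbed site between them. There $e^*=0$, so we may speak of three rows $X,Y,Z$. The cost is
$$2r\gamma(X,Z)+r\gamma(X,Y)+2\gamma(Z,Y).$$
The progressive method first minimizes $\gamma(X,Z)$ and then places $Y$ optimally.

Suppose first that two of the three strings are equal and the third differs from them by one edit. Both methods can attain the minimum cost for all three pairs at once, so both do. If the edit is a substitution, there are no gaps, because $s_1<2G$. If it is an indel, there is one column with gaps and no mismatch, and nothing is contributed to $u_1$ or $u_2$.

Next suppose that $s(x,z)=s_0$ and that, for some strings $\alpha,\beta$,
$$X=\alpha x\beta,\qquad Z=\alpha z\beta,\qquad Y\in\{\alpha xz\beta,\ \alpha zx\beta\}.\tag{1}$$
Align $X$ with $Z$ without gaps, put the $x$ of $Y$ in their mismatch column, and give its $z$ a separate column. This costs
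$$2rs_0+(r+2)G+2s_0.\tag{2}$$
The two pairs involving $Y$ always cost at least $G$ each. The alternatives therefore have the following lower bounds.

- If there are gaps between $X$ and $Z$, the cost is at least $4rG+(r+2)G$. In case (a) this exceeds (2), and in case (b) such gaps do not occur.
- If there are no such gaps and $Y$ has a letter other than $x$ in the mismatch column, the cost is at least $2rs_0+(r+2)G+rs_0$.
- If there are no such gaps and $Y$ has a gap in that column, the cost is at least $2rs_0+2(r+2)G$.

The last two bounds exceed (2), since $r\ge3$ and $s_0<2G$. Thus (1) always produces a shared column.

**Counting.** Use windows with core $\{j-1,j\}$, and fix $\epsilon'>0$. By Lemma 2(a), we can choose $M$ large and then $t$ small so that the following holds. Given any core with at most two sampled events, the window is regular with probability at least $1-\epsilon'$. All but $O(\delta N)$ regular windows are undisturbed and have an anchor in each flank. Call these windows *usable*.

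Two disjoint kinds of core put the letter of site $j$ in $Z$ into a shared column when the window is usable.

The first has the same substitution at $j$ on both long edges, and no other event. It has probability $(1+O(t))t_1t_2/3$.

The second has a substitution $z\to x$ at $j$ on the first long edge, where $s(x,z)=s_0$. Its only other event is an insertion of $x$ by site $j-1$ or $j$ on the second long edge. This gives the strings (1). At least two ordered pairs $(z,x)$ qualify, and each contributes probability
$$(1+O(t))\cdot\frac14\cdot\frac{t_1}{3}\cdot\frac{2\lambda t_2}{4}.$$
Since $\delta=o(t^2)$, the bound on $h$ follows for small $\epsilon'$.

Finally, call $j$ *isolated* if its window is usable and contains exactly one event, at $j$. The excursion containing such a site contributes one column to $u_i$ if the event is a substitution on long edge $i$, and none otherwise. These columns have mass at most $(1+\epsilon')t_i$. For small $t$, the sites that are not isolated have total weight $O(\epsilon'tN)$, with a constant independent of $M$. The other excursions contribute at most $K$ times this many columns. Taking $\epsilon'$ small gives the bound on $u_i$. ∎

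*Proof of Theorem 1.* Fix a small $\epsilon>0$, depending on $\lambda$. We may take $\delta=ct^2/\log(1/t)$ with $c\le1$.

Regard the clean columns as patterns on the three rows $Z,X,Y$. Let $\mathcal L_3(\theta,p_1,p_2)$ be their log-likelihood on the three-leaf tree with these respective change probabilities, and let $\mathcal L_3^*$ be its maximum.

Let $\kappa=C\delta$ bound the unclean mass. In an optimal three-leaf tree, attach the members of $X$ and $Z$ to their respective leaves by edges with change probability $\kappa$. Each clean pattern retains at least $(1-\kappa)^n$ of its probability, and every pattern has probability at least $\frac14(\kappa/3)^{n-1}$. Therefore
$$\max_T\mathcal L(T)\ge\mathcal L_3^*-\Delta,\qquad \Delta=O(\delta\log(1/\delta)).\tag{3}$$
By choosing $c$ and then $t_0$ small, we can make $\Delta/t^2$ as small as we wish.

Suppose that an ML tree $T$ has the topology of $T^*$. Let $\theta$ be the smaller of the change probabilities on the pendant edges of $Z_1$ and $Z_2$. Ignore the other member of $Z$ and all but one member of $X$. What remains is a three-leaf tree whose edge to $Z$ has parameter $\theta$. No clean pattern loses probability, and each constant pattern gains a factor of at least $1/(1-\theta)$. Unclean columns contribute at most zero to $\mathcal L(T)$. As $q\ge1/2$, (3) gives
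$$\max_{p_1,p_2}\mathcal L_3(\theta,p_1,p_2)\ge\mathcal L_3^*-\Delta+\theta/2.\tag{4}$$
In particular, $\theta\le2\Delta$. Let $p_1,p_2$ attain the maximum in (4). We will show that increasing $\theta$ gains more than $\Delta$.

Assume first that $p_1,p_2>\theta$. A column depends on $p_1$ only if $X$ and another group have letters. Its probability is then $A(1-p_1)+Bp_1/3$. Here $A$ is the probability of the other letters jointly with the central vertex agreeing with $X$, and $B$ is the corresponding probability of disagreement. The logarithmic derivative is
$$\frac{B/3-A}{A(1-p_1)+Bp_1/3}\le\frac1{p_1}.$$
If $X$ and $Z$ have the same letter, then $B/A\le\theta/((1-\theta)p_2)\le2$, so the derivative is negative. For a constant column, $B/A\le\theta/(1-\theta)$ and the derivative is at most $-(1-\theta)$. The total derivative at the maximum is nonnegative. The same argument applies to $p_2$, so
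$$p_i\le\frac{u_i}{(1-\theta)q}\le(1+2\epsilon)t_i.\tag{5}$$

Now write the pattern probabilities as $P_\theta=(1-\theta)P_0+\theta P'$, where $P'$ is conditional on a change along the edge to $Z$. For a shared pattern,
$$P_0=\frac{p_1p_2}{36},\qquad\frac{(1-p_1)(1-p_2)}{12}\le P'\le\frac1{12}.$$
Consequently, when $\Delta/t^2$ and $t$ are small,
$$\frac{P'}{P_\theta}\ge\frac{3(1-p_1)(1-p_2)}{p_1p_2+3\theta}\ge\rho,\qquad\text{where }\rho=\frac{3(1-5\epsilon)}{t_1t_2}.$$
If $p_1,p_2>\theta$, this follows from (5). Otherwise the middle expression is at least $3/(64\theta)$, which also exceeds $\rho$. By Lemma 3, $h\rho\ge1+\lambda/8$ for small $\epsilon$.

Put $\tau=\epsilon t^2$ and replace $\theta$ by $\theta+\tau(1-\theta)$. Every pattern probability becomes $(1-\tau)P_\theta+\tau P'$. For small $\epsilon$ and $t$, the gain in $\mathcal L_3$ is at least
$$m\log(1-\tau)+h\log(1+\tau\rho)\ge\tau\big[(1-2\epsilon)h\rho-1-O(t)\big]\ge\frac{\lambda\epsilon t^2}{16}.$$
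For small $c$ this exceeds $\Delta$, which contradicts (4). ∎

## Inconsistency for General Alignment Methods

The error behind Theorem 1 might be avoided by an aligner that knew the edge lengths. We now use an error that such knowledge does not remove.

Consider a run of $L$ copies of $A$ followed by $L$ copies of $C$. Deleting any $A$ and inserting a $C$ anywhere in the second run gives the same string as one substitution at the boundary. There are about $L^2$ ways to do this, and all of them imitate the same substitution. Unrelated lineages therefore appear to share that substitution far too often.

### Long Sequences

A *$(k,t,\delta)$-tree* is a model tree whose long edges are the pendant edges of $k\ge2$ leaves $b_1,\dots,b_k$, no two of which are sisters. Every binary topology with at least $2k$ leaves supports such a tree. Each cherry contains a member of $Z$, so every internal edge lies on a path between two members of $Z$.

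In this section $\kappa$ denotes a quantity that tends to zero with $\delta$, uniformly over the trees with given $n,k,t$. It may change from line to line. Fix $a\in Z$. A *segment* for rows $a,b$ is a run of columns in whose first and last columns $a$ and $b$ have matching letters. The dummy columns count as matches.

An aligner may be randomized and may know $T^*$ and the rates. We require constants $K,R\ge1$ and $t_0>0$ such that the following hold on all $(k,t,\delta)$-trees with $t\le t_0$ and $|Z|\ge Rk$.

**Assumption 1.** The rows of $Z$ agree in all but $\kappa N$ columns.

**Assumption 2.** For each $b=b_i$, the columns can be given nonnegative weights $w$, of total at most $\kappa N$, such that every segment $I$ satisfies:

- (i) $d_I(a,b)\le Ke_I(a,b)+w(I)$;
- (ii) if $w(I)<1$ and the two strings have equal length and differ in exactly one position, then $d_I(a,b)=1$.

The assumptions concern data in which a large block of sequences is nearly identical. These sequences must be aligned nearly identically. Each remaining sequence must be aligned to them within a constant factor of optimally, with no gaps at a lone substitution. The weights allow rare exceptions.

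**Theorem 2.** *Suppose that an aligner satisfies Assumptions 1 and 2. For every sufficiently small $t$ there is $k=O(t^{-1/2})$ with the following property. For each $n\ge(R+1)k$ there is $\delta>0$ such that ML is positively misleading on every $(k,t,\delta)$-tree with $n$ leaves.*

*In particular, every binary topology with sufficiently many leaves has edge lengths, of arbitrarily small total, at which ML is positively misleading.*

The proof uses the following criterion.

**Lemma 4.** *For every $n$, $k$ and $\epsilon>0$ there is $\kappa_0>0$ such that an alignment rejects a $(k,t,\delta)$-tree whenever $m\le2$, the unclean mass is at most $\kappa_0$, and*
$$3^{k-1}hq^k-m\prod_{i=1}^ku_i\ge\epsilon.\tag{6}$$

*Proof.* Otherwise there are counterexamples $Q_j$ whose unclean mass tends to zero, with ML trees $T_j$ of the true topology. Pass to a subsequence on which the topology and groups are fixed, $Q_j\to Q$ and $T_j\to T$. Then $Q$ is supported on clean patterns and satisfies (6), so $h,q>0$.

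The log-likelihood is jointly upper semicontinuous in $(Q,T)$. For a fixed tree with positive edges it is continuous in $Q$, and such trees approach the maximum likelihood. Hence $T$ is an ML tree for $Q$.

Since $h>0$, no member of $Z$ is at distance zero from any $b_i$ in $T$. Move all members of $Z$ to the position of $a$. On clean patterns this amounts to ignoring them, so no such pattern loses probability. If some $f\in Z$ were at positive distance from $a$, it could differ from $a$ and all the $b_i$ with positive probability. The constant patterns would then gain probability, contradicting optimality.

Thus all members of $Z$ already coincide in $T$. Every internal edge has length zero, and $T$ is a star with $Z$ at its center. Let $p_i$ be the change probability on the edge to $b_i$. It is positive because $h>0$.

Differentiate with respect to $p_i$. Columns counted by $u_i$ contribute at most $1/p_i$ per unit mass. Columns in which $b_i$ and $Z$ have the same letter contribute $-1/(1-p_i)$. No other column depends on $p_i$. The derivative is nonnegative, so
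$$\frac{1-p_i}{p_i}\ge\frac q{u_i}.$$

Now insert an edge with change probability $\theta$ that separates $Z$ from all the $b_i$. Write $P_\theta=(1-\theta)P_0+\theta P'$ as before. A shared pattern has $P_0=\frac14\prod_i(p_i/3)$ and $P'\ge\frac1{12}\prod_i(1-p_i)$. The derivative of the log-likelihood at $\theta=0$ is
$$\sum_\chi Q(\chi)\Big(\frac{P'(\chi)}{P_0(\chi)}-1\Big)\ge\frac{3^{k-1}hq^k}{\prod_iu_i}-m>0.$$
This contradicts the optimality of $T$. ∎

*Proof of Theorem 2.* Apply Assumption 2(i) to the whole alignment. For small $\delta$ it gives
$$u_i\le d(a,b_i)/N\le C_1t,$$
where $C_1$ depends only on $K$ and the rates. Put
$$k=L=\Big\lceil\sqrt{512\,C_1/(\lambda\mu t)}\,\Big\rceil,\qquad M=40L.$$
The nonconstant columns have mass at most $kC_1t+\kappa=O(\sqrt t)+\kappa$. So $q\ge1/2$ and $m\le2$ when $t$ and then $\delta$ are small.

Call a window *special* if its core spells $A^LC^L$ at the root and, for each $i$, the following hold.

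- It is regular for $S=\{a,b_i\}$.
- Its only sampled events on long edge $i$ are one deletion in the run of $A$ and one insertion of $C$ in the run of $C$.

The core has the required letters with probability $16^{-L}$. Given these letters, Lemma 2(a) shows that (R1) fails with probability $O(L2^{-2L})$, which is below $1/2$ for small $t$.

Given the root letters, the samples on different long edges are independent. Put $\Lambda=1+\lambda+\mu$. On edge $i$, the two required events and no others occur in the window with probability at least
$$\tfrac14\lambda\mu L^2t_i^2\,e^{-\Lambda t_i(82L+1)}.$$
The exponential tends to 1 as $t\to0$. The core then has weight 6, so (R2) holds for small $t$. Condition (R3) holds independently with probability $1-O(t)$. Each long edge therefore meets its requirements with probability at least $\lambda\mu L^2t^2/16\ge32C_1t$. A window is thus special with probability at least
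$$\tfrac12\,16^{-L}(32C_1t)^L=\tfrac12(2C_1t)^L.$$

For $S=\{a,b_i\}$, the columns from one anchor to the next form a segment $I$ with $e_I\le\omega(J)$. Each column lies in at most two of these segments. By Assumption 2(i) and Lemma 2(b), all but $\kappa N$ special windows are undisturbed and have anchors in both flanks for every $i$.

In each such window, and for each $i$, choose the segment between an anchor in the left flank and one in the right flank. For a given $i$, a column lies in at most $82L$ chosen segments. After discarding another $\kappa N$ windows, all chosen segments have $w(I)<1$.

The two strings in a chosen segment differ only in that $A^LC^L$ has become $A^{L-1}C^{L+1}$. By Assumption 2(ii) the segment has no gaps between $a$ and $b_i$. The last $A$ of the run in row $a$ is therefore aligned with a $C$ in every row $b_i$. By Assumption 1, all but $\kappa N$ of these columns are shared. Hence $h\ge\frac12(2C_1t)^L-\kappa$, and
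$$3^{k-1}hq^k-m\prod_iu_i\ge\Big(\frac{3^L}{6}-2\Big)(C_1t)^L-\kappa.$$
For $L\ge3$ and small $\delta$ this is at least $(C_1t)^L$, so Lemma 4 applies. The total edge length is at most $2kt+2n\delta$, which can be made arbitrarily small. ∎

### Aligners That Satisfy the Assumptions

A *history* specifies a root sequence of length $N$, a sequence at every other internal vertex, and a pairwise alignment along every edge. Merging these pairwise alignments and removing the ancestral rows gives an alignment of the leaves.

**Proposition 1.** *Assumptions 1 and 2 hold for each of the following:*

*(a) any alignment whose SP cost cannot be lowered by realigning a single row;*

*(b) progressive alignment along a guide tree in which $Z$ is a clade and the $b_i$ are joined to it one at a time;*

*(c) the alignment given by a most probable history under the true tree, edge lengths and rates.*

Case (a) includes both SP-optimal alignments and the end points of leave-one-out refinement. For $R\ge2$ and small $\delta$, UPGMA applied to the true distances gives a guide tree as in (b).

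*Proof.* **(a) and (b).** Let $E$ be the set of columns in which the rows of $Z$ do not all agree. By Lemma 1, $|E|=O(\delta N)$, which is Assumption 1.

In both cases, row $b=b_i$ is optimally placed against a set of rows consisting of $Z$ and fewer than $k$ others. Let $I$ be a segment. Write $\gamma_I$ for the cost between $a$ and $b$ in its interior, and $\gamma'$ for the least cost of aligning the same two interior strings. Removing matching end letters does not change edit distance, so $\gamma'\le c_1e_I$. Realign $b$ inside $I$ to attain $\gamma'$, and call the new row $b'$.

The rows $b$ and $b'$ differ in at most $(\gamma_I+\gamma')/c_0$ columns. So the cost against any row outside $Z$ rises by at most $c_1(\gamma_I+\gamma')/c_0$. A row in $Z$ agrees with $a$ on $I\setminus E$, so the cost against it rises by at most $\gamma'-\gamma_I+2c_1|E\cap I|$. The total change is nonnegative. With $\zeta=c_1/(Rc_0)$, this gives
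$$(1-\zeta)\gamma_I\le(1+\zeta)\gamma'+2c_1|E\cap I|.$$
Choose $R$ so that $\zeta\le1/2$ and $(1+\zeta)s_1<2(1-\zeta)G$. Give the columns of $E$ weight $4c_1/c_0$ and all others weight zero. Then (i) holds with $K=3c_1/c_0$. Under the hypothesis of (ii), $E\cap I$ is empty and $\gamma'\le s_1$. Hence $\gamma_I<2G$, and the segment has no gaps.

**(c).** We use the pair hidden Markov form of TKF91 (Thorne et al. 1991; Holmes and Bruno 2001). For an edge of length $\tau$, put
$$\beta=\frac{1-e^{(\lambda-\mu)\tau}}{\mu-\lambda e^{(\lambda-\mu)\tau}},$$
interpreted as $\tau/(1+\lambda\tau)$ if $\lambda=\mu$. After a deletion, the next column is an insertion with probability $1-\mu\beta/(1-e^{-\mu\tau})$. Elsewhere this probability is $\lambda\beta$. If there is no insertion, the next parent letter survives with probability $e^{-\mu\tau}$. Inserted letters are uniform, and surviving letters follow the Jukes–Cantor model. As $\tau\to0$, the two insertion probabilities are asymptotic to $\lambda\tau/2$ and $\lambda\tau$. So every column in which parent and child differ contributes a factor $\Theta(\tau)$.

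Let $E$ be the set of columns of the most probable history that show a difference on some short edge. This history has probability at most $(C\delta)^{|E|}$. The negative log-probability of the true history is a sum of independent contributions from the sites and the immortal link, with means bounded uniformly in $\delta$. The most probable history therefore has probability at least $e^{-C'N}$, with $C'$ independent of $\delta$. It follows that $|E|\le\kappa N$, which gives Assumption 1.

Let $f$ be the parent of $b$. The alignment of $f$ with $b$ is most probable given these two sequences. Up to a factor depending only on the sequence at $f$, its probability is a product of the following terms:

- $\Theta(t)$ for each difference;
- $\Theta(1)$ for each match, or the end, that directly follows a difference;
- 1 for every other match.

Replace any run $I$ by an optimal edit alignment of its strings. The probability cannot increase, so
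$$d_I(f,b)\big(\log(1/t)-C\big)\le e_I(f,b)\big(\log(1/t)+C\big)+C,$$
where $C$ depends only on the rates. For small $t$ this gives $d_I(f,b)\le1.1\,e_I(f,b)+0.1$. Both quantities are integers, so $d_I(f,b)\le1.2\,e_I(f,b)$.

The rows $a$ and $f$ agree outside $E$. Therefore
$$d_I(a,b)\le1.2\,e_I(a,b)+2.2\,|E\cap I|.$$
Give the columns of $E$ weight 3. When a column containing only ancestral letters is removed, pass its weight to the next remaining column. Both parts of Assumption 2 follow. ∎

### Loci Aligned Separately

Data sets also grow by adding loci of bounded length, a limit studied for other purposes by Roch et al. (2019). Suppose that independent loci with root length $N_0$ evolve on the same tree. Each is aligned separately, and ML is applied to the concatenation. Anchors are then unnecessary, and the assumptions simplify.

**Theorem 3.** *Suppose that, for a constant $K$, an aligner has the following properties on every input:*

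*(i) identical sequences receive identical rows;*

*(ii) sequences of equal length that all agree except at one position are aligned without gaps;*

*(iii) $\sum_{f<f'}d(f,f')\le K\sum_{f<f'}e(f,f')$.*

*For every sufficiently large $N_0$ there is $k=O(\sqrt{N_0})$ with the following property. For each $n\ge2k$ there is $\delta>0$ such that, as the number of loci grows, ML is positively misleading on every $(k,1/N_0,\delta)$-tree with $n$ leaves.*

For example, SP-optimal alignment has these properties. Property (iii) follows from the center-star bound of Gusfield (1993), which provides an alignment with $\sum d\le2\sum e$.

*Proof.* Put $t=1/N_0$, and let $N$ be the total root length. Loci with an event on a short edge contribute mass at most $\kappa$. In the other loci all columns are clean, by (i). In each of these, (iii) and the triangle inequality give
$$|Z|\sum_id(a,b_i)\le K(|Z|+k)\sum_ie(a,b_i).$$
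Since $|Z|\ge k$, the concatenation satisfies $\sum_id(a,b_i)\le kC_1tN$ for small $\delta$, where $C_1$ depends only on $K$ and the rates. By the inequality of arithmetic and geometric means, $\prod_iu_i\le(C_1t)^k$.

Take $k=L=\lceil C_2\sqrt{N_0}\,\rceil$. For large $N_0$ we have $2L\le N_0$, $q\ge1/2$ and $m\le2$. A locus begins with $A^LC^L$ with probability $16^{-L}$. Consider the event that a given long edge has one deletion in the first run, one insertion of $C$ in the second, and no other event in the locus. Its probability is at least
$$\tfrac14\lambda\mu L^2t^2e^{-2\Lambda t(N_0+2)}.$$
This exceeds $32C_1t$ if the constant $C_2$ is large. If the event occurs on all long edges and nothing happens on short edges, (ii) gives a shared column. Thus $h\ge(2C_1t)^L/N_0-\kappa$, and the left side of (6) is at least
$$\Big(\frac{3^{L-1}}{N_0}-2\Big)(C_1t)^L-\kappa.$$
For large $N_0$ and small $\delta$, Lemma 4 applies. ∎

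## Existence of Anchors

It remains to prove Lemma 2. The idea of excluding long departures from the true alignment by counting possible matchings is not new. See Ganesh and Sy (2020), and Lember et al. (2014) for related results on pairwise alignments. We need a version for several rows that remains valid after conditioning on a rare core.

*Proof of Lemma 2.* (a) Fix an interval of $\ell$ sites. An order-preserving partial matching is determined by its domain and range. By the choice of $\eta$, at most $2^{\ell/(2\nu)}$ such matchings have at least $(1-\eta)\ell$ pairs.

Fix one with at least $\ell/(2\nu)$ pairs of distinct sites. These pairs form disjoint paths, because an order-preserving injection has no cycles other than fixed points. At most $4L$ of them meet the core. The remaining pairs all join equal letters with probability at most $4^{4L-\ell/(2\nu)}$. The interval is therefore repetitive with probability at most $2^{8L-\ell/(2\nu)}$. At most $2\ell$ intervals of length $\ell$ contain a flank, and summing over $\ell\ge M$ gives the first bound.

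For the second, the maximal ergodic inequality gives
$$\Pr\Big[\sup_{\ell\ge1}\frac{\omega_1^\circ+\dots+\omega_\ell^\circ}{\ell}>\epsilon_0\Big]\le\frac{\mathbb E[\omega_1^\circ]}{\epsilon_0}.$$
Apply it on each side of the window.

(b) We first show that a nonempty excursion $J$ is repetitive if
$$v(J)+\omega(J)\le\eta|J|.\tag{7}$$
Fix a row $a\in S$, and consider the columns containing its letters from quiet sites of $J$. Discard those in which the rows of $S$ disagree, and those in which some row of $S$ has a letter that does not come from a quiet site. By the definition of the weights, at least $|J|-\omega(J)-v(J)\ge(1-\eta)|J|$ columns remain.

Each remaining column contains $\nu$ equal root letters from sites of $J$. They do not all come from one site, since $J$ contains no anchor. Hence some row $b\in S$ uses a different site from $a$ in at least $|J|/(2\nu)$ of these columns. Matching the sites used by $a$ and $b$ in all the remaining columns shows that $J$ is repetitive.

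Now suppose that a flank of a regular window contains no anchor. It then lies in an excursion $J$ with $|J|\ge M$. By (R1), inequality (7) fails. By (R2) and (R3),
$$\omega^\circ(J)\le\epsilon_0M+\epsilon_0|J|\le2\epsilon_0|J|.$$
Let $\omega'(J)$ be the disturbed weight in $J$, so that $\omega(J)\le\omega^\circ(J)+\omega'(J)$. Then
$$\eta|J|<(K+1)\omega(J)+w(J)\le\frac{\eta|J|}{2}+(K+1)\omega'(J)+w(J).$$
Excursions are disjoint, so those satisfying this inequality have total length at most
$$\frac2\eta\sum_J\big((K+1)\omega'(J)+w(J)\big)=O\Big(\delta N+\sum_Jw(J)\Big).$$
Each site is the first site of a flank for at most two windows, and the result follows. ∎

## Conclusions

The consistency of ML on correct alignments does not carry over to the estimated alignments studied here. The failure needs no misspecified substitution model, no saturation and no high indel rate. It occurs on trees of arbitrarily small total length, and discarding gapped columns does not remove it.

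The results also locate the source of the problem. Suppose that an aligner knows the true tree and rates. If it draws a history from the posterior distribution, its output has the same distribution as the correct alignment. The theorem of Truszkowski and Goldman (2016) then shows that ML recovers the true topology with probability tending to 1. If it reports the most probable history instead, Theorem 2 and Proposition 1 show that ML can be positively misleading. Always choosing the best explanation of each ambiguous region is enough to cause the bias.

The theorems have different scopes. Theorem 1 identifies an error as frequent, up to a constant factor, as parallel substitution, but only for specific alignment criteria. Theorems 2 and 3 cover general classes of aligners, but they rely on very rare columns and give no explicit value of $\delta$. They rule out a consistency guarantee without measuring the bias at practical sequence lengths. All three use trees in which some edges are much shorter than others.

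We have not treated long indels or fitted models with rate variation across sites, and we have not verified our assumptions for particular programs. It also remains open whether SP-optimal alignment can mislead ML on four taxa, and whether the logarithm in Theorem 1 can be removed.
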